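# Planning in POMDPs with observed rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative guarantees for long-run planning under partial observability, and for policies that see only a window of recent data, assume that the posterior on the hidden state forgets its prior. We show that this assumption is unnecessary when the controller sees its rewards. In every communicating POMDP of diameter $H$, a window of length $O(H/\epsilon^2)$ comes within $\epsilon$ of the optimal average reward, and this length is necessary even with four states. Approximating the optimal average reward is EXPTIME-complete for this class, although it is undecidable if either communication or observed rewards is dropped. Without communication, the best average reward that can be guaranteed with probability one is still computable.

## 1 Introduction

Acting on incomplete information is a central problem in reinforcement learning. In a partially observable Markov decision process (POMDP), the best action can depend on the whole past. The usual remedy is to give the controller only its last few actions and observations. One would like to know how long this window must be, and whether the performance it should be compared with can even be calculated.

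Many results answer these questions for special models. Kara and Yüksel [14] bound the discounted loss of window policies in terms of the stability of the Bayes filter. Golowich, Moitra and Rohatgi [11] obtain short windows when the observation channel is quantitatively invertible. Demirci, Kara and Yüksel [8] treat average costs when the filter contracts. On the computational side, Chatterjee, Lurie, Saona and Ziliotto [4] approximate the long-run value of ergodic models with no observations, and ask whether this extends to POMDPs. They later give an extension under a Doeblin condition on the posterior [5]. Finally, Asadi, Chatterjee and Lurie [1] study POMDPs in which the state is revealed from time to time.

Each of these hypotheses forces the *posterior* to forget the distant past. Mixing of the hidden state does not imply such forgetting, and Jordan and Kamgarpour [13] remark that window guarantees seem "hopeless" without it. The following result of Madani, Hanks and Condon [16] shows that some hypothesis is needed.

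**Theorem 1.1 ([16]).** *Fix $0<\eta<1/2$. No algorithm distinguishes probabilistic finite automata that accept some word with probability above $1-\eta$ from those that accept every word with probability at most $\eta$.*

Let a controller feed letters to such an automaton and then stop, after which it earns reward 1 forever if the word was accepted. The long-run value is the supremum of the acceptance probabilities, whether or not the reward is shown to the controller. If the reward is hidden, a reset action leaves the value unchanged and makes all reachable states communicate. So neither observed rewards nor communication alone makes the value approximable.

What is known in general is qualitative. Yu and Bertsekas [21] prove that finite controllers are nearly optimal when the value does not depend on the prior. Chatterjee, Saona and Ziliotto [6] remove that condition and show that finite windows can fail. Even-Dar, Kakade and Mansour [9] learn in connected POMDPs, at a rate that depends on the time an optimal policy needs to approach its average reward. None of these works bounds that time.

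We show that communication and observed rewards together suffice, with no condition on the filter. We determine the optimal window length up to a constant factor, which gives a counterpart in control to the short-memory prediction theorem of Sharan, Kakade, Liang and Valiant [20]. We also determine the complexity of approximating the value, and compute the almost-sure value of every finite POMDP with observed rewards.

Section 2 gives definitions and states the results. Section 3 proves an intermediate result on the convergence of finite-horizon values. Section 4 proves the main theorems, and Section 5 discusses extensions and limitations.

## 2 Memory and computation

### 2.1 Definitions

A POMDP has a finite state set $\mathcal X$ of size $S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a finite observation set $\mathcal Y$, and a kernel $K(x',y\mid x,a)$. The initial state $X_0$ has law $b$. At step $t\ge1$ the controller chooses $A_t$, and then $(X_t,Y_t)\sim K(\cdot\mid X_{t-1},A_t)$.

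Throughout, **rewards are observed**: $R_t=r(A_t,Y_t)$ for a function $r$ with values in $[0,1]$. A reward that depends on the state is covered by making it part of $Y_t$. Write $\bar R_n=n^{-1}\sum_{t\le n}R_t$.

A policy $\sigma$ chooses actions using past actions, past observations and private randomness. By Kuhn's theorem it is equivalent, for all initial states at once, to a *behavioural* policy, which maps histories to distributions on $\mathcal A$. We often use the *continuation property*: given everything up to a stopping time $t$, including the hidden states, the future is generated by some policy started from $X_t$.

Let $V_n(b)=\max_\sigma\mathbb E_b^\sigma\sum_{t\le n}R_t$ and $V_n^*=\max_xV_n(x)$. The continuation property makes $V_n^*$ subadditive, so we can define the *gain*
$$g=\lim_n V_n^*/n=\inf_n V_n^*/n .$$

By "the strong law" we mean the fact that $a_j^{-1}\sum_{i\le j}D_i\to0$ almost surely when the $D_j$ are martingale differences, $a_j\uparrow\infty$ and $\sum_j\mathbb ED_j^2/a_j^2<\infty$. Applying it to blocks of length $n$, for each $n$, shows that under every policy
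$$\limsup_n\bar R_n\le g\quad\text{almost surely.}\tag{1}$$

The POMDP is *communicating* if every state can be reached from every other with positive probability by some action sequence. The next definition quantifies this.

**Definition 2.1 (Diameter).** A POMDP has *diameter at most $H$* if for each state $x$ there are a policy and a stopping time $\tau\ge0$ of the controller, together called a *restart for $x$*, such that
$$\mathbb E_s\tau+1\le H\,\mathbb P_s(X_\tau=x)\qquad\text{for all }s\in\mathcal X.\tag{2}$$

Thus $H\ge1$ is the time spent per unit of success probability. The controller need not know whether a restart has succeeded.

- A fully observed MDP of diameter $D$, in the sense of [12], admits $H=D+2$.
- If some policy puts mass at least $q$ on every state after $m$ steps, from any start, we can take $H=(m+1)/q$.
- Every communicating POMDP has finite diameter. Let $p$ be the smallest positive entry of $K$. Uniformly random actions, with $\tau$ uniform on $\{0,\dots,S-1\}$, show that we can take
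$$H=S^2(|\mathcal A|/p)^{S-1}.\tag{3}$$

**Definition 2.2 (Window policy).** A *window policy of length $\ell$* draws $A_t$, with fresh randomness, from a distribution that depends only on the last $\min(\ell,t-1)$ action–observation pairs. It is *clocked* if the distribution may also depend on $t$.

### 2.2 Results

Section 3 shows that, in a communicating POMDP, $g$ is the optimal long-run average reward from every prior. Our first theorem says how much of the past is needed to approach it.

**Theorem 2.3.**

(i) *Suppose the diameter is at most $H$ and $0<\epsilon\le1$. There is a window policy of length at most $100H/\epsilon^2$ such that, from every initial state, $\liminf_n\bar R_n\ge g-\epsilon$ almost surely.*

(ii) *There is a universal $c>0$ with the following property. For all $H\ge8$ and $0<\epsilon\le c$, there is a POMDP with four states, two actions, twelve observations and diameter at most $H$ in which every window policy of length at most $cH/\epsilon^2$, even a clocked one, has $\limsup_n\bar R_n<g-\epsilon$ almost surely.*

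The hypotheses do not make the filter stable. Consider the standard example of a hidden bit that flips with probability $1/2$ at each step, where the controller sees only whether it flipped. The diameter is at most 4, yet the two point-mass priors lead to disjoint posteriors forever. The example also shows why rewards must be observed. With a hidden reward for guessing the bit, the value is 1 from a known state and $1/2$ from the uniform prior.

For the computational results, all numbers in the input, including $\epsilon$, are rationals written in binary.

**Theorem 2.4.** *Given a POMDP and a bound $H$ on its diameter, $g$ can be computed to within $\epsilon\in(0,1]$ in time $(2SH/\epsilon)^{O(S)}$ times a polynomial in the input size. In particular, the gain of a communicating POMDP can be approximated in exponential time. For communicating POMDPs it is EXPTIME-hard to distinguish $g=1$ from $g\le1/2$.*

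Without communication, Theorem 1.1 rules out approximating the expected long-run reward. Guarantees that hold with probability one behave differently. Say that a policy *secures* $\gamma$ from a nonempty set $B\subseteq\mathcal X$ if $\liminf_n\bar R_n\ge\gamma$ almost surely from every $x\in B$. Let $g_{\rm as}(B)$ be the supremum of the levels that can be secured. This is the almost-sure value of any prior with support $B$.

**Theorem 2.5.** *In every finite POMDP with observed rewards, some policy secures $g_{\rm as}(B)$ from $B$, and $g_{\rm as}(B)$ can be computed to within $\epsilon$ in doubly exponential time.*

With hidden rewards, Chatterjee and Chmelík [3] show that the almost-sure threshold problem is undecidable. Degorre et al. [7] show that visible rewards restore decidability when transitions are chosen by an adversary. In their setting the set of possible states is a sufficient statistic. In ours the gain depends on the probabilities, and controlling this dependence is the purpose of the next section.

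## 3 Convergence of finite-horizon values

In a fully observed MDP, a controller can walk to the most favourable state, so its starting point costs at most the diameter. Under partial observation it cannot tell whether it has arrived. We let the rewards decide. The controller acts as if the restart succeeded, and tries again as soon as its earnings fall behind a target rate. Restarting by exploration appears in [9], and the counting argument below is the classical one behind the maximal ergodic theorem and Pliss's lemma [17].

**Theorem 3.1.** *Suppose the diameter is at most $H$.*

(a) *For each $\epsilon\in(0,1]$ there is a policy $\sigma_\epsilon$ such that, from every initial state,*
$$\mathbb E\,\sup_{n\ge0}\Big[n(g-\epsilon)-\sum_{t\le n}R_t\Big]\le H/\epsilon .$$

(b) *For all $b$ and $n$,* $\;-2\sqrt{Hn}\le V_n(b)-ng\le\sqrt{2Hn}$.

(c) *Some policy secures $g$ from $\mathcal X$.*

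For a level $\gamma\in[0,1]$, put $Z_t=\sum_{u\le t}(R_u-\gamma)$ and $Z_0=0$. Given a horizon $n$, call $t\in\{0,\dots,n-1\}$ a *ladder time* if $Z_u>Z_t$ for all $t<u\le n$. Let $\mu_t=\min_{t\le u\le n}Z_u$, so that $\mu_0\le0$ and $\mu_n=Z_n$. If $t$ is not a ladder time, then $\mu_{t+1}=\mu_t$. If it is one, then $\mu_t=Z_t$ and $\mu_{t+1}\le Z_{t+1}\le Z_t+1$. Hence
$$0\le\mu_{t+1}-\mu_t\le\mathbf 1\{t\text{ is a ladder time}\}.\tag{4}$$

The first lemma finds a start from which the controller has a fair chance of never falling behind. The second limits how far ahead it can get.

**Lemma 3.2.** *In any POMDP, if $0\le\gamma<g$, there are a state $x$ and a policy $\sigma$ with*
$$\mathbb P_x^\sigma(Z_t>0\text{ for all }t\ge1)\ge g-\gamma .$$

*Proof.* Let $q_m$ be the maximum of $\mathbb P_x^\sigma(Z_1,\dots,Z_m>0)$ over $x$ and $\sigma$. It is attained by a deterministic policy.

Take $n>m$, and a state and policy attaining $V_n^*$. Then $\mathbb EZ_n\ge n(g-\gamma)$. By (4), $Z_n$ is at most the number of ladder times. By the continuation property, each $t\le n-m$ is a ladder time with probability at most $q_m$. So $n(g-\gamma)\le nq_m+m$, and letting $n\to\infty$ gives $q_m\ge g-\gamma$.

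The pairs $(x,\sigma)$ with $\sigma$ deterministic form a compact product space. Those with $\mathbb P_x^\sigma(Z_1,\dots,Z_m>0)\ge g-\gamma$ form a nonempty closed set that decreases with $m$. Any pair in the intersection has the required property. ∎

**Lemma 3.3.** *Suppose the diameter is at most $H$, and take $\gamma=g$. For all $x$, $\sigma$ and $m\ge1$,*
$$\Gamma:=\mathbb E_x^\sigma\big[Z_m\mathbf 1\{Z_1,\dots,Z_m>0\}\big]\le H .$$

*Proof.* Suppose $\Gamma>H$, and play in rounds. Each round runs the restart for $x$ and then a *trial*, which is a fresh run of $\sigma$. The trial stops when its own sum of $R_t-g$ is nonpositive, or after $m$ steps.

The restart lowers $Z$ by at most $\tau$, and the trial lowers it by at most 1. Write $p_s=\mathbb P_s(X_\tau=x)$, which is at least $1/H$ by (2). A round begun at $s$ therefore increases $Z$ in expectation by at least
$$\Gamma p_s-(\mathbb E_s\tau+1)\ge(\Gamma-H)p_s\ge\kappa:=(\Gamma-H)/H>0 .$$
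If $T$ is the end of round $k$, then $\mathbb EZ_T\ge\kappa k$ and $\mathbb ET\le k(H+m)$.

On the other hand, cutting time into blocks of length $n$ gives
$$\mathbb E\sum_{t\le T}R_t\le V_n^*\sum_{j\ge0}\mathbb P(T>jn)\le V_n^*\Big(\frac{\mathbb ET}{n}+1\Big).$$
Thus $\kappa k\le(V_n^*/n-g)\,k(H+m)+V_n^*$. Divide by $k$, let $k\to\infty$, and then let $n\to\infty$. This gives $\kappa\le0$, a contradiction. ∎

*Proof of Theorem 3.1.* (a) The claim is trivial if $\epsilon>g$. Otherwise take $\gamma=g-\epsilon$, and take $(x,\sigma)$ from Lemma 3.2. Play in rounds, each consisting of the restart for $x$ followed by a trial of $\sigma$. The trial now stops only when its own sum of $R_t-\gamma$ is nonpositive.

Let $E_i$ be the event that round $i$ begins, and let $\tau_i$ be the length of its restart. A running trial has a nonnegative sum, and a finished one has a sum of at least $-1$. So at all times
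$$Z_n\ge-\sum_i(\tau_i+1)\mathbf 1_{E_i}.$$
A trial begun at $x$ never stops with probability at least $\epsilon$. Together with (2), this gives
$$\mathbb E[(\tau_i+1)\mathbf 1_{E_i}]\le H\,\mathbb P(E_i,\text{ restart }i\text{ ends at }x)\le\frac H\epsilon\,\mathbb P(E_i\setminus E_{i+1}).$$
The events on the right are disjoint, so summing over $i$ proves (a).

(b) The lower bound is trivial if $n<H$. Otherwise it follows from (a) with $\epsilon=\sqrt{H/n}$. For the upper bound take $\gamma=g$. By (4),
$$\frac{(Z_n^+)^2}{2}\le\int_{\mu_0}^{Z_n}(Z_n-z)\,dz\le\sum_{t<n}(\mu_{t+1}-\mu_t)(Z_n-\mu_t)\le\sum_{t\text{ ladder}}(Z_n-Z_t).$$
By the continuation property and Lemma 3.3, each $t$ contributes at most $H$ to the expectation of the last sum. So $\mathbb E(Z_n^+)^2\le2Hn$ under every policy, and $\mathbb EZ_n\le\sqrt{2Hn}$.

(c) Use blocks of lengths $1,2,3,\dots$. In block $j$, run $\sigma_\epsilon$ afresh with $\epsilon=\min(1,\sqrt{H/j})$. The conditional expected reward of the block is at least $jg-2\sqrt{Hj}$. The strong law with $a_j=j^2$ finishes the proof. ∎

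## 4 Proofs

A window policy has no clock, so it cannot simply rerun $\sigma_\epsilon$ at fixed intervals. As in frame synchronization, it marks the start of each run with a word that is unlikely to occur by accident. It writes this word in its own actions.

*Proof of Theorem 2.3(i).* We first bound $S$ in terms of $H$. Fix $s$ and $x$, and run the restart for $x$. By (2) and Markov's inequality, $\mathbb P_s(\tau+1>2H)\le\mathbb P_s(X_\tau=x)/2$. Hence
$$\mathbb P_s(X_\tau=x,\ \tau\le2H-1)\ge1/(2H).$$
Under any policy, $\mathbb P_s(X_t=x)$ is at most the sum of the same probability over the $|\mathcal A|^t$ fixed action sequences. Summing over $t\le2H-1$ and over $x$ gives $S/(2H)\le|\mathcal A|^{2H}$. Therefore $\log_{|\mathcal A|}S\le4H$.

Let $n=\lceil80H/\epsilon^2\rceil$ and $k=\lceil\log_{|\mathcal A|}(2Sn)\rceil$. Since $n\le81(H/\epsilon)^2$,
$$k\le2+\log_2n+4H\le15H/\epsilon,\qquad n+k\le100H/\epsilon^2 .$$

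Let $\sigma$ be the behavioural form of $\sigma_{\epsilon/2}$. Say that a word $w\in\mathcal A^k$ *recurs early* if $w$ is a suffix of $wA_1\cdots A_j$ for some $1\le j\le n$. For fixed actions and fixed $j$, at most one word has this property. If $j\ge k$, it consists of the last $k$ actions. If $j<k$, it has period $j$ and ends in $A_1\cdots A_j$. Averaging over $w$, we find a word with
$$\sum_s\mathbb P_s^\sigma(w\text{ recurs early})\le Sn|\mathcal A|^{-k}\le1/2 .$$

The controller uses the following rule, which needs a window of length $n+k$.

- If the most recent occurrence of $w$ in its actions ended $j<n$ steps ago, it applies $\sigma$ to the last $j$ pairs.
- Otherwise it finds the longest prefix of $w$ that is a suffix of its actions, and plays the next letter of $w$.

The second mode completes an occurrence of $w$ within $k$ steps. Call the period between the ends of consecutive occurrences a *cycle*. A cycle consists of at most $n$ steps of a fresh run of $\sigma$, followed by at most $k$ other steps. From any state, its expected length is at least $n/2$. By Theorem 3.1(a), conditionally on the past,
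$$\mathbb E\sum_{t\in\text{cycle}}(R_t-g+\epsilon)\ge-\frac{2H}\epsilon-k+\frac\epsilon2\cdot\frac n2\ge0 .$$
Cycles have bounded length, so the strong law gives the claim. ∎

For the lower bound we must prevent the controller from using its actions as extra memory. In our example, the only alternative to the default action destroys the information being gathered. The controller is then left with a stopping rule that scans a short window. The next lemma shows that such rules are insensitive to a small bias. Its proof counts pivotal blocks, in the manner of Russo's formula [19]. Below, $C$ denotes universal constants.

**Lemma 4.1.** *Let $1\le D\le\ell\le N$, with $\ell$ and $N$ integers. For $|z|\le1/4$, let the following be independent under $\mathbb P_z$:*

- *signals $\xi_1,\xi_2,\dots\in\{-1,0,1\}$ with $\mathbb P_z(\xi_i=\pm1)=(1\pm z)/(2D)$;*
- *uniform variables $U_1,U_2,\dots$;*
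- *a geometric variable $G\ge1$ with mean $N$.*

*Let trigger $i$ be an event determined by $U_i$ and $\xi_1,\dots,\xi_i$. For $i>\ell$, suppose it depends only on $U_i$, on $\xi_{i-\ell+1},\dots,\xi_i$, and on the value of the last nonzero signal before these, if there is one. Let $T\in\{1,2,\dots,\infty\}$ be the index of the first trigger that occurs. Put $\Lambda=T\wedge G$ and $f(z)=\mathbb E_z\Lambda$. Then*
$$|f'(z)|\le C\sqrt{N/D}\,(\ell/N)^{1/20}f(z).$$

*Proof.* The scores $s_i=\xi_i/(1+z\xi_i)$ are centred, with $\mathbb Es_i^2\le2/D$ and $\mathbb Es_i^4\le4/D$. Put $M_t=\sum_{i\le t}s_i$ and $\rho=1-1/N$. Differentiating $f(z)=\sum_{t\ge0}\rho^t\,\mathbb P_z(T>t)$ term by term gives
$$f'=\sum_{t\ge0}\rho^t\,\mathbb E[M_t;T>t].$$
For an integer $u\in[\ell,N]$, split this as
$$f'=\mathbb E\sum_{t<\Lambda}M_{t\wedge u}+\sum_{t>u}\rho^t\,\mathbb E[M_t-M_u;T>t].\tag{5}$$

*The first term.* Since $G$ is memoryless, $\mathbb E(\Lambda-t)^+\le N\,\mathbb P(\Lambda>t)$. Summing over $t$ gives $\mathbb E\Lambda^2\le2Nf$. Hence
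$$\mathbb E\Lambda^{4/3}\le(\mathbb E\Lambda)^{2/3}(\mathbb E\Lambda^2)^{1/3}\le(2N)^{1/3}f .$$
The Burkholder–Rosenthal inequality [2] states that a martingale started at zero satisfies $\mathbb E\max_t|M_t|^4\le C(\mathbb E\langle M\rangle^2+\mathbb E\sum_t|\Delta M_t|^4)$, where $\langle M\rangle$ is its total predictable variance. Apply it to $M$ stopped at $u\wedge\Lambda$, and let $M^*=\max_{t\le u\wedge\Lambda}|M_t|$. Since $u\ge D$,
$$\mathbb E(M^*)^4\le C\Big(\frac{\mathbb E(u\wedge\Lambda)^2}{D^2}+\frac fD\Big)\le\frac{Cuf}{D^2}.$$
By Hölder's inequality, the first term of (5) has absolute value at most
$$\mathbb E[\Lambda M^*]\le Cf\sqrt{N/D}\,(u/N)^{1/4}.\tag{6}$$

*The second term.* Fix $t>u$. Cut $(u,t]$ into consecutive intervals $I_j$ of length $\ell$, the last possibly shorter. There are at most $t/\ell$ of them. Put $W_j=\sum_{i\in I_j}s_i$, so that $\mathbb EW_j^4\le C\ell^2/D^2$.

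Say that trigger $i$ *uses* $I_j$ if $I_j$ meets $(i-\ell,i]$ or contains the time of the last nonzero signal at or before $i-\ell$. Each trigger uses at most three intervals, and triggers $i\le u$ use none. Let $E=\{T>t\}$. Let $E_j\supseteq E$ be the event that every trigger $i\le t$ that occurs uses $I_j$.

Condition on the times of the nonzero signals. These determine which triggers use $I_j$. Given these times, $E_j$ is independent of the signs in $I_j$, and $W_j$ is still centred. Hence $\mathbb E[W_j;E_j]=0$, and
$$\mathbb E[W_j;E]=-\mathbb E[W_j;E_j\setminus E].$$
On $E_j\setminus E$, trigger $T$ uses $I_j$. Therefore $\sum_j\mathbf 1_{E_j\setminus E}\le3\cdot\mathbf 1\{T>u\}$. The event $\{T>u\}$ is independent of the $W_j$, so
$$\big|\mathbb E[M_t-M_u;T>t]\big|\le3\,\mathbb P(T>u)\,\mathbb E\max_j|W_j|\le C\,\mathbb P(T>u)\frac{(t\ell)^{1/4}}{\sqrt D}.$$
Now $\sum_{t>u}\rho^tt^{1/4}\le C\rho^uN^{5/4}$, while $f\ge u\rho^u\,\mathbb P(T>u)$. So the second term of (5) has absolute value at most
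$$Cf\sqrt{N/D}\,(N/u)(\ell/N)^{1/4}.\tag{7}$$

Taking $u=\lceil N(\ell/N)^{1/5}\rceil$ in (6) and (7) proves the lemma. ∎

*Proof of Theorem 2.3(ii).* Let $D=H/8$, $\delta=8\epsilon\le1/4$, $m=\lceil10D/\delta^2\rceil$ and $N=10m$. Then $100\le N\delta^2/D\le110$.

The state is $(\theta,v)\in\{\pm1\}^2$, and the actions are *keep* and *switch*. Each step has three stages.

1. If the action is *switch*, $\theta$ is redrawn uniformly. Call the resulting value $\theta_t$, whichever action was taken.
2. A signal $\xi$ is drawn as in Lemma 4.1, with $z=\delta\theta_t$. If $\xi\ne0$, then $v$ is set to $\xi$.
3. With probability $1/N$, a flag is raised and $\theta$ is redrawn uniformly.

The controller observes $\xi$, $v$ and the flag. The reward is $(1+v)/2$.

To restart for $(\theta,v)$, play *switch* until the desired $v$ is observed. This takes at most $2D$ steps in expectation, and $\theta$ is then correct with probability at least $(1-\delta)/2\ge3/8$. So the diameter is at most $8D=H$.

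Given the past and $\theta_t$, the increment $v_t-v_{t-1}$ has mean $(\delta\theta_t-v_{t-1})/D$. By the strong law, under any policy,
$$\bar R_n=\frac12+\frac\delta2\,\bar\theta_n+o(1)\quad\text{almost surely},\qquad\bar\theta_n=\frac1n\sum_{t\le n}\theta_t .\tag{8}$$

Start a new *epoch* at each step whose action is *switch* or which follows a flag, and ignore the finite initial segment. Condition on the earlier epochs and on the first action of the current one. The value $\theta$ used throughout the current epoch is then uniform. The length of the epoch is $\Lambda=T\wedge G$. Here $G$ is the time of the next flag, and $T$ is the number of signals after which the policy would switch if there were no flag. Write $f_\pm$ for the conditional mean of $\Lambda$ given $\theta=\pm1$.

*A policy with long memory.* In each epoch, switch after $m$ signals if their sum is nonpositive, and otherwise keep until the flag. By Chebyshev's inequality, the sum fails to have the sign of $\theta$ with probability at most $D/(m\delta^2)\le1/10$. So $f_+\ge0.9N$ and $f_-\le m+0.1N=0.2N$. By the renewal–reward theorem,
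$$\bar\theta_n\to\frac{f_+-f_-}{f_++f_-}\ge\frac7{11}.$$
With (1) and (8), this gives $g\ge1/2+\delta/4$.

*Window policies.* Take $\ell=\lfloor c_1N\rfloor$ for a small universal $c_1$. If $c$ is small enough, then $\ell\ge D$ and $\ell\ge cH/\epsilon^2$. It suffices to treat clocked policies of length $\ell$.

Let trigger $i$ be the event that the policy would switch after signal $i$ of the epoch, had the epoch not yet ended. For $i>\ell$, the window holds only *keep* actions and no flags. Its observations are determined by the last $\ell$ signals and the last nonzero signal before them. The starting time of the epoch and the earlier value of $v$ are fixed by the conditioning. So Lemma 4.1 applies, and integrating over $z\in[-\delta,\delta]$ gives
$$\log(f_+/f_-)\le C\delta\sqrt{N/D}\;c_1^{1/20}\le\log(3/2)$$
when $c_1$ is small enough.

The conditional mean of $(\theta-1/5)\Lambda$ is therefore $0.4f_+-0.6f_-\le0$. Epoch lengths are dominated by geometric variables, so the strong law gives $\limsup_n\bar\theta_n\le1/5$. By (8),
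$$\limsup_n\bar R_n\le\frac12+\frac\delta{10}\le g-1.2\,\epsilon .\qquad∎$$

The algorithm for Theorem 2.4 combines Theorem 3.1 with dynamic programming on a grid of posteriors, as in [15]. The hardness proof uses Reif's device of secretly checking one tape cell [18]. It also uses a theorem of Goldwasser, Kalai and Rothblum [10]: *every language in P has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.*

*Proof of Theorem 2.4.* Let $n=\lceil16H/\epsilon^2\rceil$. By Theorem 3.1(b), $|V_n(x)/n-g|\le\epsilon/2$ for any state $x$. The values satisfy
$$V_j(b)=\max_a\sum_y\mathbb P(y\mid b,a)\big[r(a,y)+V_{j-1}(b_{a,y})\big],$$
where $b_{a,y}$ is the posterior. Each $V_j$ is $j$-Lipschitz in the $\ell_1$ norm, since it is a maximum of linear functions with coefficients in $[0,j]$.

Run this recursion on the distributions whose entries are multiples of $1/Q$, where $Q=\lceil2nS/\epsilon\rceil$. Round each posterior to a grid point within distance $S/Q$. The total error is at most $n^2S/Q\le\epsilon n/2$. There are at most $(Q+1)^S$ grid points, and the numbers involved have length polynomial in $n$ and the input size. This proves the time bound, which is exponential by (3).

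For hardness, fix a language in EXPTIME and an input. Apply [10] to a padded version of the language. This gives a public-coin verifier that uses $m$ tape cells and halts within $2^m$ steps, where $m$ is polynomial in the input length. We may assume that it has one tape, initially holding the input, and that each step reads one prover bit and then one public coin.

The POMDP simulates the verifier in rounds. From a *start* state, it secretly draws a uniform cell $j$. During the round its state holds the verifier's control state and head position, which are shown, and $j$ and the content of cell $j$, which are hidden. An action is either *quit*, or a prover bit together with a claim about the symbol under the head. The transitions are as follows.

- Quitting, or making a false claim while the head is at $j$, leads to a *penalty* state.
- Otherwise a coin is tossed and shown. The verifier moves as if the claim were true, and the stored content is updated if the head was at $j$.
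- Acceptance leads to *start*. Rejection or an illegal move leads to *penalty*.
- After any step that does not end the round, the round is abandoned with probability $2^{-m-1}$, which leads to *start*.
- *Penalty* leads to *start* with probability $1/(m2^{m+4})$ per step.

Both *start* and *penalty* are shown. Steps taken from *penalty* earn 0, and all others earn 1. Delete the states that cannot be reached from *start*. The resulting POMDP has polynomial size and observed rewards, and it is communicating because of *quit*.

If the input is in the language, honest play earns 1 forever, so $g=1$.

If it is not, fix any policy and any past. Consider how the next round would run with no check and no abandonment. This run is independent of $j$. By soundness, it accepts without a false claim with probability at most $1/2$. Otherwise, within $2^m$ steps, it rejects, quits or makes a first false claim. Such a claim concerns cell $j$ with probability $1/m$. Independently, abandonment is avoided for $2^m$ steps with probability at least $1/2$. So the real round ends in *penalty* with probability at least $1/(4m)$.

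A round and its penalty thus contain, in conditional expectation, at most $1+2^{m+1}$ steps with reward 1 and at least $2^{m+2}$ steps with reward 0. Their lengths have bounded second moments. The strong law gives $\limsup_n\bar R_n\le1/2$ under every policy, and so $g\le1/2$ by Theorem 3.1(c). ∎

For the last theorem, we use the subset construction [18] to reduce a general POMDP to finitely many communicating ones. For $B\subseteq\mathcal X$, let
$$B_{a,y}=\{x':K(x',y\mid x,a)>0\text{ for some }x\in B\}.$$
This is how the support of the posterior is updated. Given a family $\mathcal W$ of nonempty sets, call $a$ *safe at $B$* if every nonempty $B_{a,y}$ lies in $\mathcal W$. Call $\mathcal W$ *closed* if each of its members has a safe action. The family of all nonempty sets is closed.

A closed family defines a POMDP $\mathcal M_{\mathcal W}$ on the pairs $(x,B)$ with $x\in B\in\mathcal W$. An unsafe action is replaced by a fixed safe one. Then $x$ moves according to $K$, and $B$ is updated as above. The controller sees the executed action and $y$, so rewards are observed.

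A *bottom class* of $\mathcal M_{\mathcal W}$ is a strongly connected component $\mathcal C$ of its transition graph that no action can leave. Each bottom class is a communicating POMDP, with a gain $g_{\mathcal C}$. Put $g(\mathcal W)=\min_{\mathcal C}g_{\mathcal C}$.

**Lemma 4.2.** *We have*
$$g_{\rm as}(B)=\max\{g(\mathcal W):\mathcal W\text{ closed},\ B\in\mathcal W\},$$
*and this level can be secured from $B$.*

*Proof.* Suppose $\gamma$ can be secured from $B$. Let $\mathcal W$ be the family of all nonempty sets from which $\gamma$ can be secured. Take $B'\in\mathcal W$, a behavioural policy securing $\gamma$ from $B'$, and the uniform prior on $B'$.

After any history of positive probability, every state in the updated set has positive posterior probability. The long-run average ignores finite prefixes, so the continuation of the policy secures $\gamma$ from the updated set. Hence $\mathcal W$ is closed, and the policy uses only safe actions.

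If $(x,B')$ lies in a bottom class $\mathcal C$, this policy can therefore be run unchanged in $\mathcal C$ from $(x,B')$. By (1), $\gamma\le g_{\mathcal C}$. Thus $\gamma\le g(\mathcal W)$.

Conversely, let $\mathcal W$ be closed with $B\in\mathcal W$, and let $\mathcal M_{\mathcal W}$ have $S'$ states. Fix $0<\epsilon\le g(\mathcal W)$ and put $\gamma=g(\mathcal W)-\epsilon$. For each bottom class, Lemma 3.2 gives a state $x_{\mathcal C}$ and a policy $\sigma_{\mathcal C}$ whose trial at level $\gamma$ never stops with probability at least $\epsilon$.

Use the following restart. Play uniformly random actions for a time $\tau$ uniform on $\{0,\dots,S'-1\}$, and then choose a bottom class $\mathcal C$ uniformly. Count it as a success if the current state is $x_{\mathcal C}$, and in any case follow it with a trial of $\sigma_{\mathcal C}$. Some $x_{\mathcal C}$ is reachable from every state. So (2) holds for this notion of success with $H'=(S')^3(|\mathcal A|/p)^{S'}$, which does not depend on $\epsilon$.

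The proofs of Theorem 3.1(a) and (c) now apply with $g(\mathcal W)$ and $H'$ in place of $g$ and $H$. They give a policy that secures $g(\mathcal W)$ from all states of $\mathcal M_{\mathcal W}$. A controller in the original POMDP can run this policy from $B$, because it can track the set and replace unsafe actions itself. ∎

*Proof of Theorem 2.5.* By Lemma 4.2, it suffices to enumerate the at most $2^{2^S}$ closed families and approximate each $g_{\mathcal C}$ to within $\epsilon$. Each class has at most $S2^S$ states, and its positive transition probabilities are at least $p$. By (3) and Theorem 2.4, each approximation takes doubly exponential time. ∎

## 5 Discussion

We have shown that a controller which sees its rewards does not need a stable filter. It can guess the hidden state and let its earnings test the guess. This gives the optimal window length for communicating POMDPs and makes their values computable.

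Two extensions are immediate. First, Theorem 2.3(i) and the approximation algorithm apply when a closed communicating class is accompanied by states that every policy eventually leaves for good, since the value is then the gain of that class. Second, a hidden reward can be replaced by any bounded observable one with the same conditional mean given the state and action. By the strong law this does not change long-run averages, and $\epsilon$ is only rescaled by the range of the substitute.

The results have limitations. The diameter can be exponential in the number of states. Our window policies are randomized and must see their own actions. When the filter is exponentially stable, the earlier results give much shorter windows and do not require observed rewards. The example in Theorem 2.3(ii) depends on $\epsilon$, and we do not know whether a single POMDP can require windows of order $\epsilon^{-2}$ as $\epsilon\to0$. Finally, the exact complexity of approximating the almost-sure value remains open between EXPTIME and doubly exponential time.
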